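# THE COST OF UNEQUAL PRIMAL AND DUAL STEPS IN THE BARRIER-NEWTON METHOD FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

The barrier-Newton (primal-dual affine scaling) method is considered, started at a feasible point of the central path, with a fixed ratio $\lambda$ of the dual step to the primal step. The worst-case number of iterations needed to reduce the duality gap to a fraction $\varepsilon$ of its initial value is shown to be $\varepsilon^{-\gamma}$, where $\gamma=\max\{\lambda,1/\lambda\}-1$, up to factors polynomial in the dimension and in $\ln(1/\varepsilon)$. Constant steps attain this bound. No choice of step lengths that keeps the iterates positive improves the exponent. For every fixed $\lambda\ne1$, the method needs exponentially many iterations on certain non-degenerate problems with data of polynomial length. The exponential bound persists for a varying ratio that stays in a closed interval on one side of unity and has bounded total variation.

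## INTRODUCTION

Evtushenko, Zhadan and Cherenkov [1] applied Newton's method to the optimality conditions of linear programming (LP), using a step $\tau_k$ in the primal space and a different step $\alpha_k$ in the dual space. For a constant ratio $\lambda=\alpha/\tau$ they proved convergence of the continuous version, along which all the products $(x^i)^\lambda v^i$ decay at one rate. They also report a result of G.V. Smirnov that the method is polynomial for small steps, without specifying the ratio. This paper asks how the number of iterations depends on that ratio.

For $\lambda=1$ the method is primal-dual affine scaling. Monteiro, Adler and Resende [2] showed that from a central point it needs $O(n\ln^2(1/\varepsilon))$ iterations. Unequal steps have been analysed for directions that contain a centring term [3]. For $\lambda>1$ the continuous trajectories of [1] that start at feasible points are paths of weighted inverse barriers. For methods based on such barriers, den Hertog, Roos and Terlaky [4] obtained upper bounds that are not polynomial in the input length. The classical examples of long interior paths use a starting point close to the boundary [5], exponentially many constraints [6], or coefficients of exponential length [7]. Moreover, the iteration bound in [7] assumes that the iterates stay in a neighbourhood of the central path.

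We show that, for a feasible central start, unity is the only fixed ratio for which the method can be polynomial, and we find the exact power of $1/\varepsilon$ for every other ratio. The lower bound assumes no neighbourhood and no merit function. It covers all step lengths that preserve positivity, even if they are chosen with full knowledge of the problem.

Section 2 proves the upper bound by extending the argument of [2]. Sections 3 and 4 construct two auxiliary problems. One forbids long steps, and uses repeated constraints as in [6]. The other is a construction of Klee–Minty type [8], with repeated folding as in [9] and with the weights $4^{-j}$ of the sawtooth expansion of a parabola [10]. Section 5 shows that the iterates must make about $\varepsilon^{-\gamma/2}$ turns. Each turn moves them closer to the boundary and makes later turns more expensive, so the number of iterations is at least of the order of the *square* of the number of turns.

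## 1. STATEMENT OF THE PROBLEM, BASIC RELATIONS

Let $A$ be an $m\times n$ matrix of rank $m$. Consider the pair of problems

$$\min\{c^\top x:\ Ax=b,\ x\ge0\},\qquad \max\{b^\top u:\ v=c-A^\top u\ge0\}.\tag{1.1}$$

Superscripts denote components, $e$ is the vector of ones, and $D(z)$ is the diagonal matrix with diagonal $z$. A feasible pair $[x,v]$ is *interior* if it is positive. It is *central* if, in addition, all the products $x^iv^i$ have the same value $\mu$. The duality gap is $\Phi=x^\top v$.

The barrier-Newton method [1] is

$$x_{k+1}=D(x_k)[e+\tau_k(\eta_k-e)],\qquad v_{k+1}=D(v_k)(e-\alpha_k\eta_k),\tag{1.2}$$

where $\eta=D^{-1}(v)A^\top[AD(x)D^{-1}(v)A^\top]^{-1}b$. The initial pair will always be central, and (1.2) preserves the equality constraints. Positive steps $\alpha_k,\tau_k$ are called *admissible* if all the iterates are positive. Put

$$\lambda_k=\alpha_k/\tau_k,\qquad K(\varepsilon)=\inf\{k:\ \Phi_k\le\varepsilon\Phi_0\},\qquad L=\ln(1/\varepsilon),$$

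$$t_k=\sum_{j<k}\tau_j,\qquad s_k=\prod_{j<k}(1-\tau_j),\qquad r_k=\prod_{j<k}(1-\alpha_j).$$

In terms of the Newton points $\bar x=D(x)\eta$ and $\bar v=D(v)(e-\eta)$, the method reads

$$x_{k+1}=(1-\tau_k)x_k+\tau_k\bar x_k,\qquad v_{k+1}=(1-\alpha_k)v_k+\alpha_k\bar v_k.\tag{1.3}$$

The point $\bar x$ minimizes $\sum_i(v^i/x^i)(\xi^i)^2$ over the affine space $A\xi=b$. Since $AD(x)D^{-1}(v)\bar v=0$, the point $\bar v$ minimizes $\sum_i(x^i/v^i)(\xi^i)^2$ over the affine space $c+\operatorname{im}A^\top$.

Interchanging these two spaces interchanges $x$ with $v$, $\tau$ with $\alpha$, and $\eta$ with $e-\eta$. It is therefore enough to study ratios $\lambda_k\ge1$.

We will use the following known fact.

**Lemma 1** ([11, 12]). *The minimizer of a positive definite diagonal quadratic form over the solutions of a linear system of full row rank is a convex combination of the basic solutions of that system. In particular, $\bar x$ and $\bar v$ are convex combinations of primal and dual basic solutions, respectively. These basic solutions need not be non-negative.*

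Let $1\le\lambda\le\Lambda$, where $\Lambda$ is an integer, and let $V\ge0$. Denote by $\mathcal S(\lambda,\Lambda,V)$ the class of admissible step sequences such that, for all $k$,

$$\lambda\le\lambda_k\le\Lambda,\qquad V_k:=\sum_{j<k}\max\{0,\ln(\lambda_j/\lambda_{j+1})\}\le V.$$

Steps with the constant ratio $\lambda$ belong to this class with $V=0$.

Join consecutive iterates by segments. This gives a polygonal line $[x(\theta),v(\theta)]$, $\theta\ge0$, which passes through the $k$th iterate at $\theta=k$. For an index $i$ and numbers $X,Y>0$, put

$$E(\theta)=\lambda_k\ln\frac{X}{x^i(\theta)}+\ln\frac{Y}{v^i(\theta)},\qquad \tilde E(\theta)=e^{V_k}E(\theta),\qquad k\le\theta<k+1.\tag{1.4}$$

**Lemma 2.** *Let the steps belong to $\mathcal S(\lambda,\Lambda,V)$. On any interval where $x^i\le X$ and $v^i\le Y$, the following hold:*

*(1) $\tilde E$ is non-decreasing, and it grows by at least $\alpha_k$ over a complete step $k$;*

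*(2) if $\ln x^i$ grows by $\varrho>0$ on a part of one step, then $\varrho<1$ and $\tilde E$ grows there by at least $\varrho^2/2$.*

**Proof.** Omit the indices and put $\sigma=\theta-k$. Inside a step,

$$\frac{dE}{d\theta}=\frac{\alpha\eta}{1-\sigma\alpha\eta}-\frac{\alpha(\eta-1)}{1+\sigma\tau(\eta-1)}\ge\alpha\eta-\alpha(\eta-1)=\alpha.$$

Both logarithms in (1.4) are non-negative. Hence, at $\theta=k+1$, the value of $E$ is at least $\min\{1,\lambda_{k+1}/\lambda_k\}$ times its left limit. The factor $e^{V_k}$ compensates for this loss, which proves (1).

In case (2) we have $\eta>1$. On a part of length $\sigma'$, the component $x^i$ is multiplied by $1+\xi$ with $0<\xi\le\sigma'\tau(\eta-1)$. The component $v^i$ is multiplied by $1-\zeta$ with $\zeta\ge\sigma'\alpha\eta\ge\lambda_k\xi$. Since $\zeta<1$, we get $\varrho\le\xi<1$. The increment of $E$ is at least

$$-\lambda_k\ln(1+\xi)-\ln(1-\lambda_k\xi)\ge\lambda_k^2\xi^2/2\ge\varrho^2/2.\qquad\square$$

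## 2. THE METHOD WITH CONSTANT STEPS

**Theorem 1.** *Let the initial pair be central, let $\lambda\ge1$ and $L\ge1$, and put*

$$K=\left\lceil2\lambda^2(2n)^\lambda\,\varepsilon^{-(\lambda-1)}L^2\right\rceil.$$

*Then the steps $\tau_k=L/K$, $\alpha_k=\lambda L/K$, $k<K$, are admissible, and $\Phi_K\le\varepsilon\Phi_0$.*

**Proof.** The method commutes with positive rescaling of the variables and of the objective, so we may assume that $x_0=v_0=e$.

The orthogonality of $\bar x-x$ and $\bar v-v$ gives $\sum_ix^iv^i\eta^i(1-\eta^i)=0$. Hence

$$\sum_ix^iv^i[(\eta^i)^2+(1-\eta^i)^2]=\Phi,\tag{2.1}$$

$$\Phi_{k+1}=\Phi_k-\sum_ix_k^iv_k^i[\alpha(\eta_k^i)^2+\tau(1-\eta_k^i)^2]\le(1-\tau)\Phi_k.$$

Thus $\Phi_k\le ne^{-\tau k}$ as long as the iterates are positive. Also, $(x_k-e)^\top(v_k-e)=0$ gives $e^\top x_k+e^\top v_k=\Phi_k+n$, so that $x_k^i\le2n$.

Put $\Gamma=(2n)^\lambda\varepsilon^{-(\lambda-1)}$ and $W_k^i=(x_k^i)^\lambda v_k^i$. We prove by induction on $k\le K$ that the iterates are positive and that

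$$\ln W_k^i\ge-\lambda\tau k-k\lambda^2\tau^2\Gamma.\tag{2.2}$$

Since $K\lambda^2\tau^2\Gamma\le1/2$, inequality (2.2) implies $x_k^iv_k^i\ge\frac12e^{-\lambda\tau k}(2n)^{1-\lambda}$. By (2.1),

$$(\eta_k^i)^2+(1-\eta_k^i)^2\le(2n)^\lambda e^{(\lambda-1)\tau k}\le\Gamma.$$

Both relative changes in (1.2) are therefore at most $\lambda\tau\sqrt\Gamma\le1/2$ in modulus, and the next iterate is positive. The inequality $\ln(1+\xi)\ge\xi-\xi^2$, valid for $|\xi|\le1/2$, gives

$$\ln W_{k+1}^i\ge\ln W_k^i-\lambda\tau-\lambda^2\tau^2\Gamma.$$

This completes the induction. Finally, $\Phi_K\le ne^{-L}=\varepsilon\Phi_0$. $\square$

## 3. A PROBLEM THAT ADMITS ONLY SHORT STEPS

Our examples are direct sums of *blocks*. A block is a problem

$$\min\{\sigma^\top y:\ x=Gy+h\ge0\},$$

where $G$ has full column rank. Its dual constraints are $G^\top v=\sigma$, $v\ge0$. Eliminating $y$ puts it in the form (1.1). We write $v[p]$ for the multiplier of a slack $p$.

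In a direct sum, $\eta$ is computed in each block separately, so the blocks interact only through the common steps. A sum of central pairs with the same $\mu$ is central.

**Lemma 3.** *There is a number $M_0(\Lambda)\ge12\Lambda$ with the following property. For any integer $M\ge M_0$ and any $T\ge1$, $\mu>0$, there is a sum of blocks with $O(M^{2\Lambda+10}T)$ constraints and a central pair with parameter $\mu$ such that, in any problem containing this summand and started at this pair, admissible steps with $1\le\lambda_k\le\Lambda$ satisfy*

$$\tau_k\le6/M\quad\text{whenever}\quad t_k\le T.$$

*Each block has a unique non-degenerate solution. The constants implicit in $O(\cdot)$, here and in the proof, depend only on $\Lambda$.*

**Proof.** Rescaling the objective, we may take $\mu=1$. Put $R=M^3$ and $P=M^{2\Lambda+9}$. For $\ell\ge1/M$, define $R'$ by

$$\frac1{R'}=\frac1R+\frac1P-\frac2{\ell R^2},$$

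so that $R'=R(1+O(M^{-2}))$. Consider the block with one variable $w$, objective $\sigma w$ with $\sigma=2P/(\ell R^2)$, and constraints

$$1+w\ge0,\qquad R+w\ge0\ \ (P\text{ copies}),\qquad R'-w\ge0\ \ (P\text{ copies}).$$

Since $\sigma=1+P/R-P/R'$, the point $w_0=0$ with multipliers $v^i=1/x^i$ is central. The solution is $w=-1$, where only the first constraint is active. We take the sum of these blocks for

$$\ell=\ell_j=(1+1/M)^j-1,\qquad1\le j\le2M(2\Lambda T+1).$$

In each block, (1.3) gives

$$w_{l+1}=w_l-\tau_l\sigma/H_l,\qquad H_l=\sum_iv_l^i/x_l^i.$$

Hence $w_l$ decreases and stays in $(-1,0]$.

Suppose that the steps preceding iteration $l$ have $\alpha\le1/2$. If one of these steps multiplies a slack by $1-\xi$, then it multiplies the corresponding $v^i/r$ by $1+\xi'$, where $\xi'=(\alpha/\tau)\xi/(1-\alpha)$. Thus $\xi'$ has the sign of $\xi$, and $|\xi'|\le2\Lambda|\xi|$.

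For each of the $2P$ repeated constraints, the sum of $|\xi|$ over all steps is $O(1/R)$. Together they therefore contribute $2Pr_lR^{-2}(1+O(M^{-2}))$ to $H_l$.

For the first constraint, $\xi>0$ and $1+\xi'\le(1-\xi)^{-2\Lambda}$. Its contribution is therefore at most $r_l(1+w_l)^{-2\Lambda-1}$. Since $PR^{-2}=M^{2\Lambda+3}$, we conclude that

$$w_{l+1}=w_l-(1+O(M^{-2}))\frac{\tau_l}{\ell r_l}\quad\text{provided that}\quad1+w_l\ge\frac1M.\tag{3.1}$$

We now use induction on $k$. Let $t_k\le T$, and let $\tau_l\le6/M$ for $l<k$. Then $\alpha_l\le1/2$ for $l<k$.

Put $F_k=\sum_{l<k}\tau_l/r_l$. Since $\tau_l/r_l\le1/r_{l+1}-1/r_l$, we have

$$1+F_k\le1/r_k\le e^{2\Lambda T}.$$

Hence one of the blocks satisfies

$$(1+3/M)(1+F_k)\le1+\ell\le(1+5/M)(1+F_k).$$

In this block $F_l/\ell\le(1+3/M)^{-1}$ for all $l\le k$. For large $M$, successive applications of (3.1) show that $1+w_l\ge1/M$ for $l\le k$, and that

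$$w_l=-(1+O(M^{-2}))F_l/\ell\qquad\text{for }l\le k+1.$$

Admissibility requires $w_{k+1}>-1$. Therefore

$$\frac{\tau_k}{r_k}=F_{k+1}-F_k\le\ell-F_k+O(M^{-2})\ell\le\frac6M(1+F_k)\le\frac6{Mr_k}.\qquad\square$$

## 4. THE FOLDING PROBLEM

Let $N\ge3$ be an integer. Put

$$Q=6\cdot4^N,\qquad X=36N,\qquad h_j=5N+j,\qquad a=h_0-\tfrac13,$$

and let $Z\ge200X^2$ be an integer.

The *folding block* has variables $z,y_0,\dots,y_N$, and we set $y_{-1}=0$. Its objective is

$$8Qz+\sum_{j=0}^Nc_jy_j,\qquad c_0=6Q,\quad c_j=4^{-j}Q\ \ (j\ge1).$$

Its slacks, all required to be non-negative, are

$$f=z+y_0-a,\qquad f'=z,$$

$$p_j=h_j+y_j-2y_{j-1},\qquad q_j=h_j+y_j+2y_{j-1},\qquad g_j=\beta_j-y_j\qquad(0\le j\le N).$$

Each $g_j$ is taken in three copies. We call $p_j,q_j,g_j$ the *inner* slacks.

Let $S_j=v[p_j]+v[q_j]$, and let $S_j'$ be the sum of the three multipliers of $g_j$. The dual constraints are

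$$v[f]+v[f']=8Q,\qquad S_j=\tilde c_j+S_j'+2(v[p_{j+1}]-v[q_{j+1}]).\tag{4.1}$$

Here $\tilde c_0=c_0-v[f]$, $\tilde c_j=c_j$ for $j\ge1$, and the last term is absent for $j=N$.

The initial point is $y=0$, $z=Z+a$, with multipliers $v^i=\mu/x^i$. We define $\mu$ and $\beta_j$ by

$$\mu\left(\frac1Z+\frac1{Z+a}\right)=8Q,\qquad\frac3{\beta_j}=\frac2{h_j}-\frac{\tilde c_j}\mu,$$

where $\tilde c_0$ is evaluated at $v[f]=\mu/Z$. Then (4.1) holds, so this pair is central. Moreover,

$$4Q\le v_0[f]=\mu/Z\le4.1\,Q,\qquad\tfrac32h_j\le\beta_j\le2h_j.\tag{4.2}$$

The second bound follows from $0<\tilde c_j/\mu\le1/(2Z)\le1/(2h_j)$. At every feasible point $-h_j\le y_j\le2h_j$, so all the inner slacks are at most $X$.

We will use the numbers $U_j=3(4^{N+1-j}-1)$. They satisfy

$$U_{N+1}=0,\qquad U_j=c_j+3+2U_{j+1},\quad c_j-2U_{j+1}=6\ \ (1\le j\le N),\qquad Q-2U_1=6.\tag{4.3}$$

**Lemma 4.** *The folding block has a unique non-degenerate solution, and every feasible pair satisfies*

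$$\Phi\ge Q\max\{f,|y_0-a|\}.\tag{4.4}$$

*At every interior pair, the Newton points satisfy $|\bar f|\le X^2$ and $|\bar v^i|\le15Q$ for all $i$.*

**Proof.** Take $z=0$, $y_0=a$ and $y_j=2|y_{j-1}|-h_j$. Then $|y_j|\le h_j$. No $y_j$ is an integer, because $3y_j$ is an integer not divisible by 3. Hence exactly $N+2$ constraints are active: $f$, $f'$, and one of $p_j,q_j$ for each $j\ge1$.

Their multipliers are determined by (4.1): we have $S_j=c_j\pm2S_{j+1}$ and $v[f]=c_0\pm2S_1$. By (4.3), $6\le S_j\le U_j$ for $j\ge1$ and $5Q<v[f]<7Q$, whence $v[f']>Q$. All these multipliers are positive, which proves the first assertion. The gap of any feasible pair is at least $v_*^\top x\ge Q(f+f')$, where $v_*$ is the optimal multiplier vector. This gives (4.4).

Now let $G_I$ be a non-singular square matrix formed by $N+2$ rows of $G$, and let $\xi$ be a column of $G_I^{-1}$. It spans the kernel of $N+1$ of those rows. Order the variables as $z,y_0,\dots,y_N$. Each row involves either one variable or two adjacent variables.

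Between the first and last non-zero entries of $\xi$, each adjacent pair of variables must be linked by one of the $N+1$ rows. Otherwise, truncating $\xi$ there would give a second independent vector of the kernel. Along the support of $\xi$, the modulus therefore doubles from $y_{j-1}$ to $y_j$, and is unchanged from $z$ to $y_0$.

Thus $\xi$ is a multiple of an integer vector whose $z$-entry is at most 1 and whose $y_j$-entry is at most $2^j$ in modulus. The remaining row of $G_I$ is integral and has product 1 with $\xi$. Hence the same bounds hold for $\xi$ itself.

It follows that the components of a dual basic solution are bounded in modulus by $8Q+6Q+\sum_{j\ge1}2^jc_j\le15Q$. The constant terms of the slacks are at most $12N$ in modulus. So a primal basic solution has $|z|,|y_0|\le12N(N+2)$, and therefore $|f|\le X^2$. It remains to apply Lemma 1. $\square$

We call a feasible pair *tight* if every inner slack with $x^i\ge1$ has $v^i\le1$.

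**Lemma 5.** *At a tight pair the following hold:*

*(1) if $y_0\le h_0$, then for $1\le j\le N$,*

$$|y_j|\le h_j,\qquad6\le S_j\le U_j,\qquad0\le y_j+h_j-2|y_{j-1}|<1;$$

*(2) if $v[f]\le5Q$, then $y_0<-h_0+1$.*

**Proof.** Put $d_j=\min\{p_j,q_j\}=y_j+h_j-2|y_{j-1}|$. By tightness, $S_j>2$ implies $d_j<1$.

Suppose that $\tilde c_j\ge6$ and $y_j>h_j$. If $j<N$, then $q_{j+1}=p_{j+1}+4y_j\ge1$, so $v[q_{j+1}]\le1$. For any $j\le N$, equation (4.1) now gives $S_j\ge4$, and hence $d_j<1$. On the other hand, if $j=0$ or $|y_{j-1}|\le h_{j-1}$, then $y_j>h_j$ gives $d_j>2$.

This contradiction proves by induction that $|y_j|\le h_j$ in case (1). In case (2) we have $\tilde c_0\ge Q$, so it also proves that $y_0\le h_0$.

Consequently, in both cases $g_j\ge h_j/2\ge1$ and $S_j'\le3$. Backward induction using (4.1) and (4.3) gives $S_j\le U_j$ for $j\ge1$. Then $S_j\ge c_j-2U_{j+1}=6$, so $d_j<1$. In case (2) we also have $S_0\ge Q-2U_1=6$, so $d_0=y_0+h_0<1$. $\square$

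Along a curve of pairs, call a parameter interval a *crossing* if $y_{N-1}\ge1$ at one of its ends and $y_{N-1}\le-1$ at the other.

**Lemma 6.** *Let a continuous curve of tight pairs, on which $y_0\le h_0$, lead from $y_0\le-h_0+1$ to $y_0=h_0-1$. Then it has at least $2^{N-2}$ crossings with disjoint interiors.*

**Proof.** We construct partitions $\Pi_j$ of the parameter interval into at most $2^j$ parts. The partition $\Pi_0$ is trivial. To obtain $\Pi_j$, take each part of $\Pi_{j-1}$ at whose ends $y_{j-1}$ has opposite signs, and split it at a zero of $y_{j-1}$.

Let $\Delta$ denote the difference between the values at the ends of a part, and let $\Sigma_j$ be the sum of $|\Delta y_j|$ over $\Pi_j$. By Lemma 5, $|\Delta y_j|\ge2|\Delta y_{j-1}|-1$ on each part of $\Pi_j$. Hence $\Sigma_j\ge2\Sigma_{j-1}-2^j$. Since $\Sigma_0\ge10N-2$, we obtain

$$\Sigma_{N-1}\ge2^{N-1}(9N-1).$$

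We have $|y_{N-1}|\le6N-1$. So a crossing contributes at most $12N-2$ to $\Sigma_{N-1}$, and any other part contributes at most $6N$. The number of crossings is therefore at least $2^{N-1}(3N-1)/(6N-2)=2^{N-2}$. $\square$

## 5. LOWER BOUNDS FOR ARBITRARY STEP LENGTHS

Given integers $N\ge3$, $M\ge M_0$ and a number $T\ge1$, put

$$\delta=6/M,\qquad Z=\left\lceil200\Lambda X^2e^{(1+\delta)T}\right\rceil.$$

Let $\mathcal P(N,M,T)$ be the direct sum of three problems:

1. the folding block;
2. the problem of Lemma 3, with the same $\mu$;
3. the single equation $x^i=1$, with $v_0^i=\mu$.

In the third summand $\eta^i=1$. Hence steps of the class $\mathcal S(\lambda,\Lambda,V)$ satisfy $\tau_k\le\alpha_k<1$ for all $k$.

The sum has a central initial pair and a unique non-degenerate solution. It has $n=O(N+M^{2\Lambda+10}T)$ constraints. Eliminating the block variables by means of $f'$, $g_j$ and $1+w$ gives a matrix $A$ with entries $0,\pm1,\pm2$, and we may take $c=v_0$. The entries of $b$, $x_0$ and $v_0$ are rational numbers of binary length $O(N+MT\ln M)$.

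**Lemma 7.** *There is a constant $C_0=C_0(\Lambda,V)$ such that, if*

$$(\lambda-1-\delta)T\ge e^VN\ln4+C_0\ln N,\tag{5.1}$$

*then for any steps of the class $\mathcal S(\lambda,\Lambda,V)$ applied to $\mathcal P(N,M,T)$,*

$$K\!\left(\frac1{8nZ}\right)\ge\frac{4^{N-6}}{\Lambda^2e^{2V}}.$$

**Proof.** Choose $C_0$ so that (5.1) implies

$$\lambda T-\ln Z-\Lambda\ge e^VE_*,\qquad E_*=\ln(20Q)+2\Lambda\ln X.\tag{5.2}$$

Suppose that $\Phi_K\le\Phi_0/(8nZ)$. Since $\Phi_0=n\mu\le5nQZ$, we have $\Phi_K<2Q/3$. By (4.4), the $K$th iterate has $f<1$ and $y_0>h_0-1$.

*Step 1: the multiplier of $f$ hardly changes up to time $T$.* Consider any $k$ such that $t_j<T$ for all $j<k$. By Lemma 3, the preceding steps satisfy $\tau_j\le\delta\le1/2$. Hence

$$s_k\ge e^{-(1+\delta)(T+1)},\qquad s_kZ\ge40\Lambda X^2.$$

By (1.3) and Lemma 4,

$$f_k\ge s_kZ-X^2\ge s_kZ/2\ge1.$$

Thus $K$ is not such an index. So there is a first index $k_2$ with $t_{k_2}\ge T$, and $k_2<K$.

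For $k<k_2$, the component of $\eta_k$ that corresponds to $f$ has modulus $|\bar f_k|/f_k\le2X^2/(s_kZ)$. Using $\tau_k/s_k\le1/s_{k+1}-1/s_k$, we find

$$\ln\frac{v_{k_2}[f]}{v_0[f]}\le\frac{2\Lambda X^2}Z\sum_{k<k_2}\frac{\tau_k}{s_k}\le\frac{2\Lambda X^2}{s_{k_2}Z}\le\frac1{20}.$$

Together with (4.2), this gives

$$v_{k_2}[f]\le5Q.\tag{5.3}$$

*Step 2: all pairs from iteration $k_2$ onwards are tight.* Let $i$ be an inner slack. Then $v_0^i\le\mu\le5QZ$. By (1.3) and Lemma 4,

$$v_k^i\le r_kv_0^i+15Q\le5QZe^{-\lambda t_k}+15Q.$$

Let $k_1$ be the first index with $\lambda t_{k_1}\ge\ln Z$. Then $v^i(\theta)\le20Q$ for $\theta\ge k_1$. By (5.2), $\lambda(t_{k_2}-t_{k_1})\ge e^VE_*$.

Apply Lemma 2 with $Y=20Q$. For $k_2\le\theta<K$ it gives $E(\theta)\ge E_*$, that is,

$$\lambda_k\ln\frac X{x^i(\theta)}+\ln\frac1{v^i(\theta)}\ge2\Lambda\ln X.\tag{5.4}$$

In particular $(x^i)^{\lambda_k}v^i\le1$, so these pairs are tight.

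By (5.3) and Lemma 5, $y_0<-h_0+1$ at $\theta=k_2$. Let $\theta_*<K$ be the first later parameter at which $y_0=h_0-1$. Lemma 6 applies on $[k_2,\theta_*]$ and gives $\nu=2^{N-3}$ crossings in the same direction.

We suppose that they lead from $y_{N-1}\ge1$ to $y_{N-1}\le-1$. In the other case, interchange $p_N$ and $q_N$ below.

*Step 3: the cost of the crossings.* On $[k_2,\theta_*]$, Lemma 5 gives $6\le S_N\le9$. We now use (1.4) for the slack $p_N$, with $Y=9$. Lemma 2 applies on this whole interval, and (5.4) gives $E\ge2+2\Lambda\ln X$ there.

At the beginning of a crossing, $q_N=p_N+4y_{N-1}\ge4$. Hence $v[q_N]\le1$ and $v[p_N]\ge5$. Consequently,

$$\ln\frac1{p_N}\ge\frac{E-1}\Lambda-\ln X\ge\frac E{2\Lambda}\ge\chi\tilde E,\qquad\chi=\frac1{2\Lambda e^V}.$$

At the end of the crossing, $p_N\ge4$.

Let $\tilde E_l$ be the value of $\tilde E$ at the beginning of the $l$th crossing, and let $\tilde E_{\nu+1}$ be its value at the end of the last one. The integer values of $\theta$ divide the $l$th crossing into a certain number $\kappa_l$ of parts. The positive increments of $\ln p_N$ on these parts add up to at least $\chi\tilde E_l$. By Lemma 2 and Cauchy's inequality,

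$$\kappa_l\ge\chi\tilde E_l,\qquad\tilde E_{l+1}\ge\tilde E_l+\frac{\chi^2\tilde E_l^2}{2\kappa_l}.$$

Therefore

$$\frac1{\tilde E_l}-\frac1{\tilde E_{l+1}}\ge\frac{\chi^2}{2\kappa_l+\chi^2\tilde E_l}\ge\frac{\chi^2}{3\kappa_l}.$$

Summing over $l$ and using $\tilde E_1\ge1$, we obtain $\sum_l1/\kappa_l\le3/\chi^2$. A second application of Cauchy's inequality gives

$$\sum_{l=1}^\nu\kappa_l\ge\chi^2\nu^2/3.$$

The function $y_{N-1}$ is monotone on each step, so one step meets at most two of these crossings. Hence

$$K\ge\frac{\chi^2\nu^2}6=\frac{4^{N-3}}{24\Lambda^2e^{2V}}\ge\frac{4^{N-6}}{\Lambda^2e^{2V}}.\qquad\square$$

**Theorem 2.** *For any $\Lambda$ and $V$ there are constants $C$ and $\varepsilon_0>0$ with the following property. For every $\lambda\in[1,\Lambda]$ and $0<\varepsilon\le\varepsilon_0$, there is a problem (1.1) with a unique non-degenerate solution and a central initial pair, of total binary length at most $L^C$, on which all steps of the class $\mathcal S(\lambda,\Lambda,V)$ satisfy*

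$$K(\varepsilon)\ge L^{-C}\,\varepsilon^{-(\lambda-1)e^{-V}}.$$

*In particular, for the constant ratio $\lambda$ and any admissible step lengths, $K(\varepsilon)\ge L^{-C}\varepsilon^{-(\lambda-1)}$.*

**Proof.** Take

$$M=\lceil L\rceil,\qquad T=L-C_1\ln L,\qquad N=\left\lfloor\frac{(\lambda-1)T-C_2\ln L}{e^V\ln4}\right\rfloor,$$

where $C_1$ and $C_2$ are constants depending only on $\Lambda$ and $V$.

If $N<3$, then $(\lambda-1)L=O(\ln L)$. The asserted bound is then at most 1 for large $C$, and there is nothing to prove.

Let $N\ge3$. Since $N\le\Lambda L$ and $\delta T\le6$, condition (5.1) holds for large $C_2$. The length of $\mathcal P(N,M,T)$ and the quantity $8nZe^{-T}$ are bounded by a power of $L$ that does not depend on $C_1$. Hence $8nZ\le1/\varepsilon$ for large $C_1$. Finally,

$$N\ln4\ge(\lambda-1)e^{-V}L-O(\ln L),$$

and the result follows from Lemma 7. $\square$

**Theorem 3.** *Fix $1<\lambda\le\Lambda$ and $V\ge0$. There is a constant $C$ such that, for every $N\ge3$, there is a problem (1.1) with the following properties:*

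*(1) it has $n\le CN$ variables and a unique non-degenerate solution;*

*(2) the entries of $A$ are $0,\pm1,\pm2$, and the entries of $b$, $c$ and a central initial pair have binary length at most $CN$;*

*(3) from this pair, all steps of the class $\mathcal S(\lambda,\Lambda,V)$ satisfy $K(2^{-CN})\ge4^N/C$.*

**Proof.** Fix $M\ge M_0$ so that $6/M\le(\lambda-1)/2$. Take $T=C_1N$, with $C_1$ large enough for (5.1) to hold. Then $n=O(N)$ and $\ln(8nZ)=O(N)$, and Lemma 7 applies. $\square$

Theorems 1 and 2, together with the symmetry noted in Section 1, answer the question posed in the Introduction.

**Corollary.** *Let the method start at a central pair and use a constant ratio $\lambda>0$. Put*

$$\gamma=\max\{\lambda,1/\lambda\}-1=\frac{|\alpha_k-\tau_k|}{\min\{\alpha_k,\tau_k\}}.$$

*Then $\gamma$ is the least exponent for which some rule for choosing admissible steps guarantees $K(\varepsilon)\le\operatorname{poly}(n,L)\,\varepsilon^{-\gamma}$ on all problems.*

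*If $\lambda\in[1/2,2]$ is chosen as a function of $\varepsilon$, a bound polynomial in $n$ and $L$ can be guaranteed if and only if $|\lambda-1|=O(L^{-1}\ln L)$ as $\varepsilon\to0$.*

The exponent in Theorem 2 is shown to be exact only for $V=0$. The theorems do not cover rules whose ratio crosses unity or has unbounded variation, as may happen when each step is a fraction of its own distance to the boundary. It remains open whether a ratio that oscillates freely within an interval not containing unity can give a polynomial method.
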